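\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Limits of the Coordinate-wise Courtade--Kumar Bound: An Asymptotically Sharp Noise Threshold for $k$-Bit and Biased Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniform on the Boolean hypercube and let $Y$ be its image under a Binary Symmetric Channel with crossover probability $\alpha<1/2$. Javanmard and Woodruff proved that $\sum_i I(b(X);Y_i)\le 1-H(\alpha)$ for every Boolean function $b$. We determine how far this bound extends in two directions. First, for all sufficiently large $k$, the bound $k(1-H(\alpha))$ holds for all functions with $k$ output bits, in all dimensions, if and only if $\alpha\le\alpha_k$, where $\alpha_k=\frac1{2k}(1+\Theta(1/\ln k))$. For such $k$ we also find the optimal value at every noise level to within $0.8(1-2\alpha)^2$ bits, and we extend these estimates to all binary-input symmetric channels of positive capacity. Second, among Boolean functions that equal $1$ with probability $2^{-k}$, the AND of $k$ bits ceases to be optimal at $\alpha=\frac1{2k}\big(1+\frac{\ln(\pi/e)+o(1)}{\ln k}\big)$ as $k\to\infty$. The main tool is a strengthening of entropy subadditivity for subsets of the hypercube by a factor with optimal leading constant.
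\end{abstract}

\section{Introduction}

A short summary of a random string can either copy a few of its bits or combine many of them. Which choice says more about a noisy version of the string depends on the length of the summary and on the amount of noise. This paper locates the boundary between the two choices when information is measured one coordinate at a time.

Throughout, $X$ is uniform on $\{-1,1\}^n$, and $Y$ is obtained by flipping each bit of $X$ independently with probability $\alpha\in[0,1/2)$. We call this channel $\BSC(\alpha)$ and put $\rho=1-2\alpha$ and $\lambda=\rho^2$. Mutual information and the binary entropy $H$ are in bits. For a function $f$ on the hypercube, let
\[
L_\alpha(f)=\sum_{i=1}^n I(f(X);Y_i).
\]
Courtade and Kumar \cite{CK} showed that dictatorships maximize $L_\alpha$ among balanced Boolean functions, and asked whether balance is needed. Javanmard and Woodruff showed that it is not.

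\begin{theorem}[Theorem 2 in \cite{JW}]\label{thm:JW}
Every $b:\{-1,1\}^n\to\{-1,1\}$ satisfies $L_\alpha(b)\le 1-H(\alpha)$.
\end{theorem}

The $Y_i$ are independent, so $L_\alpha(f)\le I(f(X);Y)$. Theorem~\ref{thm:JW} is therefore implied by the Courtade--Kumar conjecture $I(b(X);Y)\le 1-H(\alpha)$, for which several proofs appeared in 2026 \cite{CGJ,KT,MB,KS,OAI}. Those results do not settle two natural strengthenings of Theorem~\ref{thm:JW}. The first allows $k$ output bits and asks whether
\begin{equation}\label{eq:kbit}
L_\alpha(f)\le k\,(1-H(\alpha))\qquad\text{for all $n$ and all } f:\{-1,1\}^n\to\{-1,1\}^k .
\end{equation}
The right side is attained by a projection onto $k$ coordinates. The second fixes the bias, $\prob(b=1)=2^{-k}$, and asks whether the conjunction $\AND_k$ of $k$ bits is optimal.

Earlier work on these questions concerns the full mutual information. Chandar and Tchamkerten \cite{CT} showed that long codes achieve about $\lambda$ bits per output bit, and that Hamming and Golay codes can beat projections. They also showed that Hamming spheres beat $\AND_k$ when $\alpha>0$ is fixed and $k$ is large; see also \cite{KOW}. Huleihel and Ordentlich \cite{HO} proved that projections are optimal when $k=n-1$. Mahdavifar and Beirami \cite{MB} gave counterexamples for every $k\ge8$ with $\alpha$ near $1/2$. Their argument uses only the coefficient of $\rho^2$, so it refutes \eqref{eq:kbit} in that regime too. We know of no earlier result that locates, for growing $k$ and unrestricted $n$, the noise level at which either coordinate-wise statement starts to fail.

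\subsection{Our Contributions}

We give examples that limit both strengthenings, and we prove matching bounds for large $k$.

\subsubsection{The Threshold for $k$ Output Bits}

\begin{theorem}[Noise Threshold]\label{thm:threshold}
There is a nonincreasing sequence $\alpha_k\in[0,1/2]$ such that, for $\alpha\in[0,1/2)$, statement \eqref{eq:kbit} holds if and only if $\alpha\le\alpha_k$. For all sufficiently large $k$,
\[
\frac1{2k}\Big(1+\frac{0.14}{\ln k}\Big)\le\alpha_k<\frac1{2k}\Big(1+\frac{2.1}{\ln k}\Big).
\]
For such $k$ and $\alpha\le\frac1{2k}(1+\frac{0.14}{\ln k})$, a function attains equality in \eqref{eq:kbit} if and only if each of its fibers is a subcube of codimension $k$.
\end{theorem}

Thus, as $\alpha\to0$, Theorem~\ref{thm:JW} extends to $(1+o(1))/(2\alpha)$ output bits and no further. The counterexample splits the input into $2^k$ blocks and reports the block with the largest sum. Beyond the threshold, this function is optimal up to an additive term $O(\lambda)$. Let $S_k(\alpha)$ be the supremum of $L_\alpha(f)$ over all $n$ and all $f$ with $k$ output bits.

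\begin{theorem}[Optimal Value]\label{thm:value}
For all sufficiently large $k$ and every $\alpha\in[0,1/2)$,
\[
\Big|S_k(\alpha)-\max\Big\{k(1-H(\alpha)),\ \lambda\big(k-\tfrac12\log_2k\big)\Big\}\Big|\le0.8\,\lambda .
\]
\end{theorem}

Reporting the index of a maximum is a familiar device, used for example in correlation estimation \cite{HS}. The term $\frac12\log_2 k$ parallels the redundancy of lossy source codes at a fixed rate \cite{ZYW}. The main work here is the converse, which must hold in every dimension and must have no error term below the threshold.

Every binary-input symmetric channel $W$ is equivalent to a BSC whose correlation $\boldsymbol\rho\in[0,1]$ is random, independent of the input, and revealed to the receiver \cite{RU}. Let $\Capa(W)>0$ be its capacity and let $\lambda(W)=\E\boldsymbol\rho^2$. Define $\alpha(W)\in[0,1/2)$ by
\begin{equation}\label{eq:effective}
\frac{1-H(\alpha(W))}{(1-2\alpha(W))^2}=\frac{\Capa(W)}{\lambda(W)} .
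\end{equation}
Define $L_W$ and $S_k(W)$ as before, with $W$ in place of the BSC.

\begin{theorem}[Symmetric Channels]\label{thm:bms}
For all sufficiently large $k$, the following holds for every binary-input symmetric channel $W$ of positive capacity. If $\alpha(W)\le\alpha_k$, then $S_k(W)=k\,\Capa(W)$. If $\alpha(W)\ge\frac1{2k}(1+\frac{2.1}{\ln k})$, then $S_k(W)>k\,\Capa(W)$. The estimate in Theorem~\ref{thm:value} holds for $S_k(W)$, with $\Capa(W)$ and $\lambda(W)$ in place of $1-H(\alpha)$ and $\lambda$.
\end{theorem}

\subsubsection{The Threshold at Fixed Bias}

For a single biased bit we also identify the second term of the threshold.

\begin{theorem}[Second-Order Threshold for AND]\label{thm:bias}
Fix $\beta\ge0$, and let $k$ be sufficiently large in terms of $\beta$.
\begin{enumerate}
\item If $\beta<\ln(\pi/e)$ and $\alpha\le\frac1{2k}(1+\frac\beta{\ln k})$, then every Boolean function $b$ with $\prob(b=1)=2^{-k}$, in any dimension, satisfies $L_\alpha(b)\le L_\alpha(\AND_k)$.
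\item If $\beta>\ln(\pi/e)$, then some Boolean function $b$ with $\prob(b=1)=2^{-k}$ satisfies $L_\alpha(b)>L_\alpha(\AND_k)$ whenever $\frac1{2k}(1+\frac\beta{\ln k})\le\alpha<\frac12$.
\end{enumerate}
\end{theorem}

\subsubsection{A Missing Factor in Entropy Subadditivity}

Let $h=H\ln2$ be the binary entropy in nats. For a nonempty set $A\subseteq\{-1,1\}^n$, put
\[
m_i=\big|\E[X_i\mid X\in A]\big|,\qquad \delta_i=\frac{1-m_i}2,\qquad T(A)=\sum_i h(\delta_i)-\ln|A| .
\]
Subadditivity of entropy says that $T(A)\ge0$. This is the inequality behind the entropic proof of Chang's lemma \cite{IMR}. To improve it, define
\begin{equation}\label{eq:v}
w(m)=\ln\frac{1+m}{1-m},\qquad
v(m)=\frac{m^2(1-m^2)}{4\,\big(1+w(m)/\sinh w(m)\big)^2},\qquad V(A)=\sum_i v(m_i),
\end{equation}
with $v(0)=v(1)=0$.

\begin{theorem}[Missing Factor]\label{thm:factor}
There are absolute constants $c,C>0$ such that every nonempty $A$ satisfies $T(A)\ge c\min\{V(A),1\}$, and
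\[
T(A)\ge\tfrac12\ln\big(2\pi V(A)\big)-\frac{C}{V(A)}\qquad\text{if }V(A)\ge1 .
\]
\end{theorem}

The constant $2\pi$ is optimal. A Hamming sphere of radius $t$, with $t\to\infty$ and $t/n\to0$, has $V=(1+o(1))t$ and $T=\frac12\ln(2\pi t)+o(1)$ by Stirling's formula. The name of the theorem is borrowed from Talagrand's analogous refinement of Hoeffding's tail bounds \cite{Tal}.

The threshold $1/(2k)$ comes from a balance of two terms. Compared with a subcube, a set of measure $2^{-k}$ with large $V$ loses at least about $\frac12\ln V$ nats when there is no noise. Noise lets it recover at most about $k\alpha\ln V$ nats.

\subsection{Organization}
Section~\ref{sec:cell} bounds the contribution of a single fiber. Section~\ref{sec:kbit} proves Theorems~\ref{thm:threshold}--\ref{thm:bms}, and Section~\ref{sec:bias} proves Theorem~\ref{thm:bias}. Section~\ref{sec:app} describes two applications. The Appendix contains the proofs of Theorem~\ref{thm:factor} and of the lemmas.

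\section{Coordinate-wise Information of a Single Fiber}\label{sec:cell}

For $|m|\le1$, let
\begin{equation}\label{eq:series}
\phi(m)=\ln2-h\Big(\frac{1-m}2\Big)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)},\qquad \Phi(m)=\frac{\phi(m)}{\ln2}.
\end{equation}
Then $\Phi(\rho)=1-H(\alpha)$, and the series gives
\begin{equation}\label{eq:quad}
\frac{m^2}{2\ln2}\le\Phi(m)\le m^2,\qquad \Phi(\rho m)\le m^2\,\Phi(\rho).
\end{equation}
For a nonempty set $A$, define
\[
\kappa(A)=n-\log_2|A|,\qquad R_\alpha(A)=\sum_i\frac{\Phi(\rho m_i)}{\Phi(\rho)} .
\]
We omit the argument $A$ when it is clear. Each $Y_i$ is uniform, and its conditional mean given $X\in A$ is $\pm\rho m_i$. Summing over the nonempty fibers $A$ of $f$ therefore gives
\begin{equation}\label{eq:cells}
L_\alpha(f)=\sum_A2^{-\kappa(A)}\sum_i\Phi(\rho\, m_i(A))=\Phi(\rho)\sum_A2^{-\kappa(A)}R_\alpha(A).
\end{equation}
Since $T=\kappa\ln2-\sum_i\phi(m_i)\ge0$ and $0\le w/\sinh w\le1$, we also have
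\begin{equation}\label{eq:crude}
\begin{gathered}
\sum_i\Phi(m_i)\le\kappa,\qquad R_\alpha\le\sum_im_i^2\le2\kappa,\\
\frac{m^2(1-m^2)}{16}\le v(m)\le\frac{m^2}4,\qquad V\le\frac\kappa2 .
\end{gathered}
\end{equation}

\begin{lemma}[Monotonicity]\label{lem:mono}
Fix $m\in[0,1]$, and let $F_m(\lambda)=\Phi(\sqrt\lambda\,m)/\lambda$ for $\lambda\in(0,1]$.
\begin{enumerate}
\item $F_m$ is nondecreasing, and $F_1$ is an increasing bijection onto $(\frac1{2\ln2},1]$.
\item $F_m/F_1$ is nonincreasing. Hence $R_\alpha(A)$ is nondecreasing in $\alpha$.
\item $F_m\circ F_1^{-1}$ is concave.
\end{enumerate}
\end{lemma}

All our upper bounds on $L_\alpha$ rest on the next statement.

\begin{proposition}[Single Fiber Bound]\label{prop:cell}
Fix $0\le\beta<\ln(\pi/e)$. Let $k$ be sufficiently large in terms of $\beta$, and let $\alpha=\frac1{2k}(1+\frac\beta{\ln k})$. Every nonempty set $A$ with $\kappa\le k+\sqrt k$, in any dimension, satisfies at least one of the following:
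\begin{enumerate}
\item[(a)] $\sum_im_i^2\le\kappa$, with equality only if $A$ is a subcube;
\item[(b)] $R_\alpha(A)\le\kappa-1/k$.
\end{enumerate}
In particular, $R_\alpha(A)\le\kappa$, with equality only for subcubes.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:cell}}

Asymptotic notation refers to $k\to\infty$ and is uniform in $n$ and $A$. We treat three ranges of $V$.

\bigskip
\noindent\textbf{Step 1: Sets Close to a Subcube ($V\le(\ln k)^{-2}$).}
In this range alternative (a) holds, by the following lemma.

\begin{lemma}[Local Optimality]\label{lem:local}
For all sufficiently large $k$, every nonempty set $A$ with $\kappa\le2k$ and $V\le(\ln k)^{-2}$ satisfies $\sum_im_i^2\le\kappa$. Equality holds only if $A$ is a subcube.
\end{lemma}

\noindent\textbf{Step 2: Separating the Loss from the Gain.}
With $\delta=(1-m)/2$, define the gain
\begin{equation}\label{eq:G}
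G(m)=\phi(\rho m)-\Phi(\rho)\phi(m)=\Phi(m)h(\alpha)-\big[h(\delta+\alpha m)-h(\delta)\big],
\end{equation}
and put $\mathcal G=\sum_iG(m_i)$. Note that $G(0)=G(1)=0$. The bracket is nonnegative, so $G(m)\le\Phi(m)h(\alpha)$ and $\mathcal G\le\kappa h(\alpha)=O(\ln k)$. From the definitions,
\[
\phi(\rho)\,(\kappa-R_\alpha)=\Phi(\rho)\,T-\mathcal G=\Phi(\rho)\,(T-\mathcal G)-H(\alpha)\,\mathcal G .
\]
Here $\phi(\rho)<1$, $\Phi(\rho)\to1$, and $H(\alpha)\mathcal G\le O((\ln k)^2/k)$. Alternative (b) will therefore follow once we show that
\begin{equation}\label{eq:goal}
T-\mathcal G\ge(\ln k)^{-4}.
\end{equation}

\bigskip
\noindent\textbf{Step 3: The Poisson Range ($(\ln k)^{-2}<V\le k^{1/10}$).}
Set $\eta=k^{-1/2}$, $\cI=\{i:0<\delta_i\le\eta\}$ and $t=\sum_{i\in\cI}\delta_i$. By \eqref{eq:crude} and the identity $1-m_i^2=4\delta_i(1-\delta_i)$,
\[
t\le8V\le 8k^{1/10},\qquad \sum_{i:\,\delta_i>\eta}m_i^2\le\frac{8V}\eta\le8k^{3/5},\qquad |\cI|\le\frac\kappa{1-H(\eta)} .
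\]
The coordinates outside $\cI$ thus contribute at most $8k^{3/5}h(\alpha)=O(k^{-1/3})$ to $\mathcal G$. Since $\beta<0.15$, we also have $\alpha|\cI|\le\frac12+\frac1{10\ln k}$.

Let $g(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b$ for $a,b\ge0$. This function is concave and homogeneous of degree one, hence superadditive. We have $h(x)=x\ln(e/x)+O(x^2)$, and
\[
h(\alpha+\delta_i)-h(\delta_i+\alpha m_i)\le2\alpha\delta_i\,h'(\alpha),
\]
because $\delta_i+\alpha m_i=\alpha+\delta_i-2\alpha\delta_i\ge\alpha$. So for $i\in\cI$,
\[
G(m_i)\le h(\alpha)+h(\delta_i)-h(\delta_i+\alpha m_i)\le g(\alpha,\delta_i)+O(\alpha^2+\delta_i^2+\alpha\delta_i\ln k).
\]
The error terms sum to $O(k^{-1/3})$. Superadditivity, followed by the tangent bound for $g(\cdot,t)$ at $\frac12$, gives
\begin{equation}\label{eq:gainP}
\mathcal G\le g(\alpha|\cI|,t)+O(k^{-1/3})\le g(\tfrac12,t)+\frac{\ln(1+2t)}{10\ln k}+O(k^{-1/3}).
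\end{equation}

If $t\le(\ln k)^{-3}$, the right side is $o((\ln k)^{-2})$. Theorem~\ref{thm:factor} gives $T\ge c(\ln k)^{-2}$, and \eqref{eq:goal} follows. For larger $t$ we need a bound on $T$ that stays accurate when $t$ is bounded.

\begin{lemma}[Poisson Bound]\label{lem:poisson}
Let $A$ be nonempty and $\eta>0$. Let $\cI$ be a nonempty set of coordinates with $0<\delta_i\le\eta$, and put $t=\sum_{i\in\cI}\delta_i$ and $\zeta=\eta(1+1/t)$. If $\zeta\le1/e$, then
\[
T(A)\ge\ln\Gamma(t+1)-t\ln t+t-\eta t-C'\zeta^{1/3},
\]
where $C'$ is an absolute constant.
\end{lemma}

For $t>(\ln k)^{-3}$, the lemma and \eqref{eq:gainP} yield
\begin{equation}\label{eq:marginP}
T-\mathcal G\ge\Lambda(t)-\frac{\ln(1+2t)}{10\ln k}-O(k^{-1/7}),
\end{equation}
where
\[
\Lambda(t)=\ln\Gamma(t+1)+t-(t+\tfrac12)\ln(t+\tfrac12)-\tfrac12\ln2 .
\]
The positivity of $\Lambda$ is a known gamma function inequality \cite{Bat}, and we need slightly more. We have $\Lambda(0)=0$, and Stirling's formula gives $\Lambda(\infty)=\frac12\ln(\pi/e)>0.07$. Also
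\[
\Lambda''(t)=\sum_{j\ge1}\frac1{(t+j)^2}-\frac1{t+1/2}<0,
\]
since $x^{-2}<(x-\frac12)^{-1}-(x+\frac12)^{-1}$ for $x\ge1$. Thus $\Lambda$ is concave with a finite limit, and hence increasing.

Fix $t_0$ with $\Lambda(t_0)=0.05$. Then $\Lambda(t)\ge0.05\min\{t/t_0,1\}$. For $t\le8k^{1/10}$ and large $k$, the second term of \eqref{eq:marginP} has size at most $0.02\min\{t/t_0,1\}$. Hence
\[
T-\mathcal G\ge0.03\min\{t/t_0,1\}-O(k^{-1/7}),
\]
which implies \eqref{eq:goal}.

\bigskip
\noindent\textbf{Step 4: The Gaussian Range ($V>k^{1/10}$).}
The following scalar inequality connects the gain with the quantity $V$.

\begin{lemma}[Scalar Comparison]\label{lem:scalar}
For $0<m<1$, let $\omega(m)=m\,w(m)/\Phi(m)$. Then $\Phi(m)\,e^{-\omega(m)}\le v(m)$.
\end{lemma}

Coordinates with $m_i=0$ play no role, so we omit them. Put $u_i=\Phi(m_i)$ and $\tilde\omega_i=m_iw(\rho m_i)/u_i$. Since $h'(\delta)=w(1-2\delta)$ and $h$ is concave, the bracket in \eqref{eq:G} is at least $\alpha m\,w(\rho m)$. Together with $h(\alpha)\le\alpha\ln(e/\alpha)$, this gives
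\begin{equation}\label{eq:gainG}
G(m_i)\le\alpha u_i\Big(\ln\frac e\alpha-\tilde\omega_i\Big)\le\alpha u_i\ln(2V)+\frac{u_ie^{-\tilde\omega_i}}{2V}.
\end{equation}
The second inequality is $1+\ln y\le y$ with $y=e^{-\tilde\omega_i}/(2\alpha V)$.

We claim that $\sum_iu_ie^{-\tilde\omega_i}\le(1+o(1))V$. If $\delta_i\ge\alpha\ln k$, then
\[
w(m_i)-w(\rho m_i)\le\frac{\alpha m_i}{\delta_i(1-\delta_i)}\le\frac{2m_i}{\ln k}.
\]
By \eqref{eq:quad}, it follows that $\tilde\omega_i\ge\omega(m_i)-3/\ln k$. Lemma~\ref{lem:scalar} then gives $u_ie^{-\tilde\omega_i}\le e^{3/\ln k}v(m_i)$. If instead $\delta_i<\alpha\ln k$, we use $u_i\le m_i$ to get
\[
e^{-\tilde\omega_i}\le e^{-w(\rho m_i)}\le2(\delta_i+\alpha)\le2\alpha(1+\ln k).
\]
Since $\sum_iu_i\le\kappa$, these coordinates contribute $O(\ln k)=o(V)$ in total. This proves the claim.

Now sum \eqref{eq:gainG}, using $\alpha\kappa\le\frac12+\frac\beta{2\ln k}+O(k^{-1/2})$ and $1\le 2V\le2k$. We obtain
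\[
\mathcal G\le\tfrac12\ln(2eV)+\tfrac\beta2+o(1).
\]
Theorem~\ref{thm:factor} gives $T\ge\frac12\ln(2\pi V)-o(1)$. Hence $T-\mathcal G\ge\frac12(\ln(\pi/e)-\beta)-o(1)$, and \eqref{eq:goal} holds in this range as well. \qed

\section{The Noise Threshold for $k$ Output Bits}\label{sec:kbit}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\noindent\textbf{Step 1: Existence of the Threshold.}
By \eqref{eq:cells} and Lemma~\ref{lem:mono}, the ratio $L_\alpha(f)/(1-H(\alpha))$ is continuous and nondecreasing in $\alpha$ for every $f$. At $\alpha=0$ it is at most $I(f(X);X)\le k$. The values of $\alpha$ for which \eqref{eq:kbit} holds therefore form an interval that contains $0$ and is closed in $[0,1/2)$. Let $\alpha_k$ be its supremum. Appending a fresh input bit to the output adds exactly $1-H(\alpha)$ to $L_\alpha$, so $\alpha_{k+1}\le\alpha_k$.

\bigskip
\noindent\textbf{Step 2: Averaging over the Fibers.}
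Take $\beta=0.14<\ln(\pi/e)=0.1447\ldots$ and $\alpha=\frac1{2k}(1+\frac\beta{\ln k})$. We claim that for large $k$, every nonempty set satisfies
\begin{equation}\label{eq:tangent}
R_\alpha(A)\le k+\frac{2^{d}-1}{\ln2},\qquad d=\kappa(A)-k,
\end{equation}
with equality only for subcubes of codimension $k$. If $d\le\sqrt k$, this follows from Proposition~\ref{prop:cell} and the inequality $d\ln2\le2^d-1$, which is strict for $d\ne0$. If $d>\sqrt k$, then \eqref{eq:crude} gives $R_\alpha\le2k+2d\le k+d^2+2d$, so \eqref{eq:tangent} holds strictly.

A function with $k$ output bits has at most $2^k$ nonempty fibers. They satisfy $\sum_A2^{-\kappa(A)}=1$ and $\sum_A2^{-\kappa(A)}2^{\kappa(A)-k}\le1$. Substituting \eqref{eq:tangent} into \eqref{eq:cells} proves \eqref{eq:kbit}, and equality forces every fiber to be a subcube of codimension $k$. By monotonicity, equality at a smaller noise level implies equality at $\alpha$. Conversely, a subcube of codimension $k$ has $R_\alpha=k$ at every noise level.

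\bigskip
\noindent\textbf{Step 3: The Counterexample.}
Split the input into $M=2^k$ blocks of $N$ bits, and let $Z_j$ be the sum of block $j$ divided by $\sqrt N$. Let $f_N$ report the smallest $j$ that maximizes $Z_j$. By the Cauchy--Schwarz inequality, its fiber $A_j$ satisfies $\sum_im_i(A_j)^2\ge\E[Z_j\mid X\in A_j]^2$. Then \eqref{eq:quad}, \eqref{eq:cells} and Jensen's inequality give
\begin{equation}\label{eq:max}
L_\alpha(f_N)\ge\frac\lambda{2\ln2}\Big(\E\max_jZ_j\Big)^2 .
\end{equation}
As $N\to\infty$, the expectation tends to the expected maximum $\mu_M$ of $M$ independent standard Gaussians. This follows from the central limit theorem and the bound $\E(\max_jZ_j)^2\le M$. We use the classical expansion \cite[Section 28.6]{Cra}
\[
\mu_M=\sqrt{2\ln M}-\frac{\ln\ln M+\ln(4\pi)-2\gamma+o(1)}{2\sqrt{2\ln M}},
\]
where $\gamma$ is Euler's constant. It shows that, for every $\alpha$,
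\begin{equation}\label{eq:Bk}
\frac{S_k(\alpha)}\lambda\ge B_k:=\frac{\mu_M^2}{2\ln2}=k-\frac{\ln k+\ln(4\pi\ln2)-2\gamma+o(1)}{2\ln2}.
\end{equation}
For comparison, $\phi(\rho)/\lambda=\ln2-\alpha\ln\frac e{16\alpha}+O(\alpha^2\ln\frac1\alpha)$ as $\alpha\to0$. At $\alpha=\frac1{2k}(1+\frac\beta{\ln k})$, for any fixed $\beta$, this gives
\begin{equation}\label{eq:proj}
\frac{k(1-H(\alpha))}\lambda=k-\frac{\ln k+1-\ln8+\beta+o(1)}{2\ln2}.
\end{equation}
For large $k$, the quantity $B_k$ exceeds \eqref{eq:proj} as soon as
\[
\beta>\ln(32\pi\ln2)-1-2\gamma=2.089\ldots
\]
Taking $\beta=2.1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:value}}
Projections give $S_k(\alpha)\ge k(1-H(\alpha))$, and \eqref{eq:Bk} gives $S_k(\alpha)\ge\lambda(k-\frac12\log_2k-0.73)$ for large $k$. This proves the lower bound.

For $\alpha\le\frac1{2k}$, the upper bound follows from Theorem~\ref{thm:threshold}. By \eqref{eq:cells} and Lemma~\ref{lem:mono}(1), the ratio $S_k(\alpha)/\lambda$ is nonincreasing in $\alpha$. For $\alpha\ge\frac1{2k}$ it is therefore at most its value at $\frac1{2k}$, which is \eqref{eq:proj} with $\beta=0$. For large $k$ that value is at most $k-\frac12\log_2k+0.78$. \qed

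\subsection{Proof of Theorem~\ref{thm:bms}}
Let $\tilde\E$ denote expectation under the law of $\boldsymbol\rho$ reweighted by $\boldsymbol\rho^2/\lambda(W)$. Then $\Capa(W)/\lambda(W)=\tilde\E F_1(\boldsymbol\rho^2)$. By Lemma~\ref{lem:mono}(1), equation \eqref{eq:effective} has a unique solution. Put $\lambda_*=(1-2\alpha(W))^2$. Lemma~\ref{lem:mono}(3) and Jensen's inequality give
\[
\frac{\E\,\Phi(\boldsymbol\rho\, m)}{\lambda(W)}=\tilde\E F_m(\boldsymbol\rho^2)\le F_m(\lambda_*)\qquad(0\le m\le1).
\]
Since $\boldsymbol\rho$ is revealed, $L_W(f)$ is the average of \eqref{eq:cells} over $\rho=\boldsymbol\rho$. Therefore
\[
\max\{kF_1(\lambda_*),\,B_k\}\le\frac{S_k(W)}{\lambda(W)}\le\frac{S_k(\alpha(W))}{\lambda_*}.
\]
The lower bound here comes from projections and from averaging \eqref{eq:max}.

Recall that $\lambda(W)F_1(\lambda_*)=\Capa(W)$. If $\alpha(W)\le\alpha_k$, the right side equals $kF_1(\lambda_*)$. If $\alpha(W)\ge\frac1{2k}(1+\frac{2.1}{\ln k})$, then $B_k>kF_1(\lambda_*)$ by Step 3 above and the monotonicity of $F_1$. This proves the first two assertions. The third follows because the two outer quantities were bounded in the proof of Theorem~\ref{thm:value}. \qed

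\section{The Noise Threshold at Fixed Bias}\label{sec:bias}

\subsection{Proof of Theorem~\ref{thm:bias}}
Let $p=2^{-k}$, $r=p/(1-p)$ and $A=b^{-1}(1)$. On the complement of $A$, the conditional mean of $X_i$ has absolute value $rm_i$. Hence
\begin{equation}\label{eq:twocells}
\begin{aligned}
L_\alpha(b)&=p\sum_i\Phi(\rho m_i)+(1-p)\sum_i\Phi(\rho rm_i),\\
L_\alpha(\AND_k)&=pk\,\Phi(\rho)+(1-p)k\,\Phi(\rho r).
\end{aligned}
\end{equation}
In particular, $pk\le L_\alpha(\AND_k)/\Phi(\rho)\le pk+kr^2$.

\bigskip
\noindent\textbf{Step 1: Optimality below the Threshold.}
Apply Proposition~\ref{prop:cell} to $A$, which has $\kappa=k$. In case (a), \eqref{eq:quad} shows that each of the two terms of $L_\alpha(b)$ in \eqref{eq:twocells} is at most the corresponding term for $\AND_k$. Case (b) persists at all smaller noise levels by Lemma~\ref{lem:mono}, and for large $k$ it gives
\[
L_\alpha(b)/\Phi(\rho)\le p(k-1/k)+2kr^2<pk .
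\]
This proves the first part.

\bigskip
\noindent\textbf{Step 2: A Hamming Sphere of Almost Exactly the Right Size.}
Now let $\beta>\ln(\pi/e)$. As in \cite{CT}, we use a Hamming sphere. Its size must be chosen with care, since an error by a constant factor would change the second term of the threshold.

For $\delta\in(0,1/2)$, write
\[
m=1-2\delta,\quad w=w(m),\quad u=\Phi(m),\quad \sigma^2=\delta(1-\delta),\quad a=\ln(2-2\delta),
\]
and set
\[
\Delta=\tfrac12\big[\beta-\ln(\pi/e)-\omega(m)-\ln(\sigma^2/u)\big]-\delta .
\]
As $\delta\to0$ we have $m/u=1+O(\delta\ln\frac1\delta)$, so $\omega(m)+\ln(\sigma^2/u)\to0$. The ratio $w/a$ is continuous and tends to infinity. We can therefore fix $\delta$ such that $\Delta>0$ and $j=w/a$ is an integer. Note that $a(1-j\delta)=a-\delta w=u\ln2$, so $0<1-j\delta<1$. Asymptotic notation may now depend on $\delta$.

Let $D=\frac12\ln(2\pi\sigma^2k/u)$, and write
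\[
k\ln2-\delta-D=Na+y,\qquad N\in\mathbb Z,\quad0\le y<a .
\]
Choose an integer $t$ such that $d=t(1-j\delta)-\delta N$ is within $1$ of $\sqrt{2\sigma^2yk/u}$, and put $n=N+jt$. Then $t=\delta n+d$ and $n(1-j\delta)=N+jd$. It follows that $n=k/u+O(\sqrt k)$ and $d^2/(2\sigma^2n)=y+o(1)$. The de Moivre--Laplace theorem gives
\[
\binom nt\delta^t(1-\delta)^{n-t}=e^{-D-y+o(1)} .
\]
Since $na-tw=Na$, we conclude that
\begin{equation}\label{eq:sphere}
n\ln2-\ln\binom nt=Na+D+y+o(1)=k\ln2-\delta+o(1).
\end{equation}
So for large $k$ we have $n\ge k$ and $\binom nt\ge2^{n-k}$. Let $A$ consist of any $2^{n-k}$ points with exactly $t$ coordinates equal to $-1$. Let $b=1$ on $A$ and $b=-1$ elsewhere.

\bigskip
\noindent\textbf{Step 3: Comparison with AND.}
Take $\alpha=\frac1{2k}(1+\frac\beta{\ln k})$. The signed coordinate means of $A$ have average $\bar m=1-2t/n$, which tends to $m$. Stirling's formula gives $\ln\binom nt=nh(t/n)-D+o(1)$. By \eqref{eq:sphere}, this means that $n\phi(\bar m)=k\ln2-\delta-D+o(1)$. The function $\phi$ is even and convex, $\phi'(m)=w/2$, and $\alpha n\to1/(2u)$. Hence
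\[
\phi(\rho)R_\alpha(A)\ge n\phi(\rho\bar m)=k\ln2-\delta-D-\tfrac12\omega(m)+o(1).
\]
On the other hand,
\[
k\phi(\rho)=k\ln2-kh(\alpha)=k\ln2-\tfrac12\ln(2ek)-\tfrac\beta2+o(1).
\]
Subtracting gives $\phi(\rho)(R_\alpha(A)-k)\ge\Delta+o(1)$. Thus $R_\alpha(A)\ge k+\Delta/2$ for large $k$. By Lemma~\ref{lem:mono}, the same holds at every larger noise level. At all these levels,
\[
L_\alpha(b)/\Phi(\rho)\ge pk+p\Delta/2>pk+kr^2\ge L_\alpha(\AND_k)/\Phi(\rho).
\]
This proves the second part. \qed

\section{Potential Applications}\label{sec:app}

\subsection{Remote Source Coding}
Suppose an encoder sees $X$ and sends $k$ bits, and a decoder predicts each $Y_i$ separately under logarithmic loss. With encoder $f$, the least expected total loss is $n-L_\alpha(f)$. For small $\alpha>0$, Theorem~\ref{thm:threshold} says that sending uncoded bits is exactly optimal at every blocklength $n\ge k$ as long as $k\le1/(2\alpha)$. Once $k$ exceeds $(1+o(1))/(2\alpha)$, coding helps at large blocklengths. By Theorem~\ref{thm:bms}, coding eventually helps on every symmetric channel of positive capacity with $\alpha(W)>0$, that is, on every such channel other than the erasure channels.

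\subsection{Counting Set Families}
Many counting arguments bound a family of sets with element frequencies $\delta_i$ by $\exp(\sum_ih(\delta_i))$. When $V$ is large, Theorem~\ref{thm:factor} improves this bound by the factor $(1+o(1))\sqrt{2\pi V}$. It needs no information about the family beyond the same frequencies, so it may be useful where entropy estimates lose a polynomial factor.

\section{Conclusion}

For large $k$, the coordinate-wise bound of \cite{JW} extends to $k$ output bits, and sharpens at bias $2^{-k}$ to the value of $\AND_k$, up to noise $(1+o(1))/(2k)$ and no further. Our upper bounds concern the coordinate-wise sum and make no claim about $I(f(X);Y)$.

Two questions remain open. We have only confined $(2k\alpha_k-1)\ln k$ to the interval $[0.14,2.1]$ for large $k$, and we do not know whether it converges. We have also not made ``sufficiently large'' explicit. It is natural to ask whether $\alpha_k\ge1/(2k)$ for every $k\ge1$; the case $k=1$ is Theorem~\ref{thm:JW}.

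\begin{thebibliography}{99}
\bibitem{Bat} N. Batir. Inequalities for the gamma function. \emph{Arch. Math.} 91 (2008).
\bibitem{CT} V. Chandar and A. Tchamkerten. Most informative quantization functions. \emph{Information Theory and Applications Workshop}, 2014.
\bibitem{CGJ} Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair and D. P. Woodruff. A proof of the most informative Boolean function conjecture. arXiv:2609.24931, 2026.
\bibitem{CK} T. A. Courtade and G. R. Kumar. Which Boolean functions maximize mutual information on noisy inputs? \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{Cra} H. Cram\'er. \emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.
\bibitem{Ess} C. G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966).
\bibitem{HS} U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. \emph{IEEE Trans. Inform. Theory} 65 (2019).
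\bibitem{HO} W. Huleihel and O. Ordentlich. How to quantize $n$ outputs of a binary symmetric channel to $n-1$ bits? \emph{Proc. IEEE ISIT}, 2017.
\bibitem{IMR} R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. arXiv:1205.0263, 2012.
\bibitem{JW} A. Javanmard and D. P. Woodruff. Progress on the Courtade--Kumar conjecture: optimal high-noise entropy bounds and generalized coordinate-wise mutual information. arXiv:2601.09679, 2026.
\bibitem{KOW} G. Kindler, R. O'Donnell and D. Witmer. Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167, 2015.
\bibitem{KS} D. Kramer and M. Saglam. On the most informative Boolean function under noise. arXiv:2611.05430, 2026.
\bibitem{KT} V. K. Ky and T. Tran. Dictators are most informative. arXiv:2609.24184, 2026.
\bibitem{Lub} D. Lubell. A short proof of Sperner's lemma. \emph{J. Combin. Theory} 1 (1966).
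\bibitem{MB} H. Mahdavifar and A. Beirami. The most informative bit and beyond: a proof of the Courtade--Kumar conjecture and multibit extensions. arXiv:2609.26444, 2026.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OAI} OpenAI. Sharp binary-information contraction on the discrete cube. Preprint, github.com/openai/math, 2026.
\bibitem{RU} T. Richardson and R. Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{Tal} M. Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995).
\bibitem{ZYW} Z. Zhang, E.-H. Yang and V. K. Wei. The redundancy of source coding with a fidelity criterion, part one: known statistics. \emph{IEEE Trans. Inform. Theory} 43 (1997).
\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}

After negating coordinates, we may assume that $\E[X_i\mid X\in A]=m_i$ for all $i$. We write $z_i=(1-x_i)/2\in\{0,1\}$, so that $z_i$ has average $\delta_i$ on $A$.

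\section{Proof of Theorem~\ref{thm:factor}}

$\bullet$ \textbf{A Counting Inequality.}
Let $K(s)=(1+|s|)e^{-|s|}$. Then $e^{-s}K(s)\ge1-s$ for all real $s$. This is an identity for $s\le0$, and for $s>0$ it is equivalent to $\tanh s\le s$. So if a real function $U$ on the cube has average zero on $A$, then
\begin{equation}\label{eq:count}
|A|=\sum_{z\in A}(1-U(z))\le\sum_z(1-U(z))_+\le\sum_ze^{-U(z)}K(U(z)).
\end{equation}

If $V=0$ there is nothing to prove, so let $V>0$. Coordinates with $\delta_i=0$ are constant on $A$, and deleting them changes neither $T$ nor $V$. Assume there are none. Let $Q$ be the product of the Bernoulli$(\delta_i)$ laws, and put $w_i=w(m_i)$ and $U(z)=\sum_iw_i(z_i-\delta_i)$. Then
\begin{equation}\label{eq:Q}
Q(z)=\exp\Big(-\sum_ih(\delta_i)-U(z)\Big),
\end{equation}
so \eqref{eq:count} becomes $e^{-T}\le\E_QK(U)$.

\medskip
\noindent$\bullet$ \textbf{Reduction to One Weight.}
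We combine characteristic functions with H\"older's inequality, following Esseen's method for concentration functions \cite{Ess}. The kernel $K$ is the characteristic function of the probability measure
\[
\nu(d\xi)=\frac{2\,d\xi}{\pi(1+\xi^2)^2}.
\]
With $\sigma_i^2=\delta_i(1-\delta_i)$, we have $|\E_Qe^{\mathrm i\theta z_i}|^2=1-2\sigma_i^2(1-\cos\theta)$. Hence
\[
e^{-T}\le\int\prod_{i:\,m_i>0}\exp\big(-\sigma_i^2(1-\cos w_i\xi)\big)\,\nu(d\xi).
\]
For $0<m<1$ and $w=w(m)$, summing a geometric series and its derivative gives
\[
P(w):=\sum_{j\in\mathbb Z}K(jw)=\frac{1+w/\sinh w}m\ge\max\Big\{1,\frac2w\Big\},
\]
where the last step uses $m=\tanh(w/2)$. Comparing with \eqref{eq:v}, we see that $v(m_i)=\sigma_i^2/P(w_i)^2$. H\"older's inequality with exponents $V/v(m_i)$ now yields
\begin{equation}\label{eq:J}
e^{-T}\le\sup_{w>0}J(w),\qquad J(w)=\int\exp\big(-VP(w)^2(1-\cos w\xi)\big)\,\nu(d\xi).
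\end{equation}

\medskip
\noindent$\bullet$ \textbf{The Bound for $V\ge1$.}
Put $\tau=VP(w)^2\ge V$, and expand $e^{-\tau(1-\cos\theta)}=\sum_{j\in\mathbb Z}p_je^{\mathrm ij\theta}$ in its absolutely convergent Fourier series. The function is positive, so $|p_j|\le p_0$. Laplace's method gives
\[
p_0=\frac1{2\pi}\int_{-\pi}^\pi e^{-\tau(1-\cos\theta)}\,d\theta\le\frac{1+C/\tau}{\sqrt{2\pi\tau}}\qquad(\tau\ge1)
\]
for an absolute constant $C$. Therefore
\[
J(w)=\sum_jp_jK(jw)\le p_0P(w)\le\frac{1+C/V}{\sqrt{2\pi V}} .
\]
With \eqref{eq:J}, this proves the second assertion.

\medskip
\noindent$\bullet$ \textbf{The Bound for All $V$.}
The set of $\xi\in[0,2\pi]$ with $P(w)^2(1-\cos w\xi)\ge1$ has length at least $1$. Indeed, if $w\ge1$, it contains all $\xi\in[0,2\pi]$ with $\cos w\xi\le0$, and these have total length at least $\pi\lfloor w\rfloor/w\ge\pi/2$. If $w<1$, it contains $[2,3]$, because there $1-\cos w\xi\ge2(w\xi)^2/\pi^2$ and $P(w)\ge2/w$.

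This set has $\nu$-measure at least $c_0=2/(\pi(1+4\pi^2)^2)$. Thus $J(w)\le1-c_0(1-e^{-V})$, and \eqref{eq:J} gives $T\ge\frac{c_0}2\min\{V,1\}$. \qed

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:mono}}
The case $m=0$ is trivial, so let $m>0$. By \eqref{eq:series}, $F_m(\lambda)=\sum_{j\ge1}c_jm^{2j}\lambda^{j-1}$, where $c_j>0$, $c_1=1/(2\ln2)$ and $\sum_jc_j=1$. This proves (1).

The function $x\mapsto\ln\Phi(e^x)=\ln\sum_jc_je^{2jx}$ is convex on $x\le0$. Hence $\ln\Phi(me^x)-\ln\Phi(e^x)$ is nonincreasing, which proves (2).

For $\lambda<1$, the ratio $F_m'(\lambda)/F_1'(\lambda)$ is the mean of $m^{2j}$ under the law on $j\ge2$ proportional to $(j-1)c_j\lambda^j$. Its derivative is $\mathrm{Cov}(j,m^{2j})/\lambda$, which is nonpositive because $m^{2j}$ is nonincreasing in $j$. This proves (3), with the endpoint $\lambda=1$ included by continuity. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
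We adapt the tail-bound proof of the level-1 inequality \cite[Section 5.4]{OD}. Let $\cI=\{i:\delta_i\le1/4\}$, let $\cJ$ be its complement, and put
\[
r=|\cI|,\qquad t=\sum_{i\in\cI}\delta_i,\qquad s=\Big(\sum_{i\in\cJ}m_i^2\Big)^{1/2} .
\]
By \eqref{eq:crude}, $r\le16k$ and $t+s^2\le22V\le22(\ln k)^{-2}$. We claim that for large $k$,
\begin{equation}\label{eq:local}
2^{r-\kappa}\le1+2t-s^2 .
\end{equation}
Let $\ell=\sum_{i\in\cI}z_i$. If $s=0$, the claim follows from the first inequality in \eqref{eq:count} with $U=2(\ell-t)$, since only points with $\ell=0$ contribute.

Suppose that $s>0$, and set
\[
Z=\frac1s\sum_{i\in\cJ}m_ix_i,\qquad\varepsilon=\frac{s^2}k,\qquad\theta=\big(8\ln(1/\varepsilon)\big)^{-1/2},\qquad y_0=1+2t-\theta s .
\]
For large $k$ we have $\theta^2\le\frac12$ and $\frac12\le y_0\le\frac32$. The average of $Z$ on $A$ is $s$. Apply the first inequality in \eqref{eq:count} with $U=2(\ell-t)-\theta(Z-s)$, and divide by $2^{n-r}$. This gives
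\[
2^{r-\kappa}\le\sum_{\ell=0}^r\binom r\ell\E(y_0-2\ell+\theta Z)_+,
\]
where the expectation is over uniform signs. By Hoeffding's inequality, for each integer $\ell\ge1$,
\[
\E\Big(\theta Z-\frac\ell2\Big)_+\le\int_{\ell/2}^\infty e^{-y^2/(2\theta^2)}\,dy\le\frac{2\theta^2}\ell e^{-\ell^2/(8\theta^2)}\le\varepsilon^\ell .
\]
By the symmetry of $Z$, the term with $\ell=0$ equals $y_0+\E(\theta Z-y_0)_+\le y_0+\varepsilon$. For $\ell\ge1$ we have $y_0-2\ell\le-\ell/2$. Since $r\varepsilon\le16s^2$, we obtain
\[
2^{r-\kappa}\le y_0+\varepsilon+(1+\varepsilon)^r-1=1+2t-\theta s+O(s^2).
\]
Finally, $(s/\theta)^2=8s^2\ln(k/s^2)$ tends to zero uniformly over $0<s^2\le22(\ln k)^{-2}$. This proves \eqref{eq:local}.

Taking logarithms gives $\kappa\ge r-(2t-s^2)/\ln2$. On the other hand,
\[
\sum_im_i^2=r-4\sum_{i\in\cI}\delta_i(1-\delta_i)+s^2\le r-3t+s^2 .
\]
Therefore
\[
\kappa-\sum_im_i^2\ge\Big(3-\frac2{\ln2}\Big)t+\Big(\frac1{\ln2}-1\Big)s^2,
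\]
and both coefficients are positive. If the left side vanishes, then $t=s=0$ and $\kappa=r$. In that case $A$ lies in a subcube of codimension $r$ and has the same size, so it is that subcube. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}
We combine \eqref{eq:count} with a weighted form of Lubell's random chain argument \cite{Lub}. Delete the coordinates with $\delta_i=0$. Let $\cJ$ be the set of remaining coordinates outside $\cI$, and let $Q_\cJ$ be the product of their Bernoulli$(\delta_i)$ laws.

Let $\psi=(\ln\Gamma)'(t+1)$. The convexity of $\ln\Gamma$ gives $\psi\le\ln(t+1)$, and also
\begin{equation}\label{eq:gamma}
e^{\psi(\ell-t)}\le\frac{\ell!}{\Gamma(t+1)}\qquad(\ell=0,1,2,\ldots).
\end{equation}
For $i\in\cI$, put $q_i=\delta_i/t$ and $a_i=\ln(1/q_i)-\psi$. Then $a_i\ge a:=\ln(1/\zeta)\ge1$. Define
\[
U(z)=\sum_{i\in\cI}a_i(z_i-\delta_i)+\sum_{i\in\cJ}w(m_i)(z_i-\delta_i),\qquad
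E_0=\sum_{i\in\cI}\delta_i\ln\frac t{\delta_i}+\sum_{i\in\cJ}h(\delta_i).
\]
Identify $z_\cI$ with its support $B\subseteq\cI$. By \eqref{eq:Q}, applied to the coordinates in $\cJ$,
\[
e^{-U(z)}=e^{E_0}\,Q_\cJ(z_\cJ)\,e^{\psi(|B|-t)}\prod_{i\in B}q_i .
\]
Now \eqref{eq:count} and \eqref{eq:gamma} give
\begin{equation}\label{eq:chain}
|A|\le\frac{e^{E_0}}{\Gamma(t+1)}\;\E_{Q_\cJ}\sum_{B\subseteq\cI}\Big(|B|!\prod_{i\in B}q_i\Big)K\big(U(B,z_\cJ)\big).
\end{equation}

Draw independent indices from the distribution $(q_i)_{i\in\cI}$, stopping just before the first repetition. The initial segments of this sequence form a chain of sets, starting with $\emptyset$. A given set $B$ belongs to the chain with probability $|B|!\prod_{i\in B}q_i$. So the inner sum in \eqref{eq:chain} is the expected sum of $K(U)$ along the chain.

Along the chain, $U$ increases by at least $a$ at every step. Consider the term whose value of $U$ is closest to zero. A term $j\ge1$ steps away from it has $|U|\ge(j-\frac12)a$. The sum along any chain is therefore at most
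\[
1+2\sum_{j\ge1}K\big((j-\tfrac12)a\big)\le1+C'e^{-a/3}=1+C'\zeta^{1/3}.
\]
Thus $\ln|A|\le E_0-\ln\Gamma(t+1)+C'\zeta^{1/3}$. Since $h(\delta)\ge\delta\ln(1/\delta)+\delta(1-\delta)$, we also have $\sum_ih(\delta_i)-E_0\ge-t\ln t+t-\eta t$. Combining these two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
Write $m=\tanh x$, so that $w(m)=2x$. Put $y=1-m^2=\cosh^{-2}x$ and $q=w(m)/\sinh w(m)=xy/m$. Then $\phi(m)=mx-\ln\cosh x$. With $h_0=\ln2-\phi(m)$, we have $\ln(2\cosh x)=mx+h_0$, and so
\begin{equation}\label{eq:omega}
\frac{\omega(m)}2-\ln(2\cosh x)=\frac{mx\ln2}{\phi(m)}-mx-h_0=h_0\cdot\frac{\ln\cosh x}{\phi(m)} .
\end{equation}
We bound the two factors on the right separately.

First, $h_0\ge\ln(1+y)$. Indeed, by \eqref{eq:series},
\[
h_0-\ln(1+y)=-\ln\Big(1-\frac{m^2}2\Big)-\phi(m)=\sum_{j\ge1}d_jm^{2j},\qquad d_j=\frac1{j2^j}-\frac1{j(4j-2)} .
\]
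We have $d_j\ge0$ for $j\le3$ and $d_j<0$ for $j\ge4$. Also $\sum_jd_j=\ln2-\ln2=0$. The series is therefore at least $m^6\sum_jd_j=0$.

Second, $\ln\cosh x/\phi(m)\ge x/m$. This is equivalent to
\[
\ln\cosh x-\frac{mx^2}{m+x}\ge0 .
\]
The left side tends to zero as $x\to0$, and its derivative in $x$ is $(m^3-yx^3)/(m+x)^2$. The derivative is nonnegative by Lazarevi\'c's inequality $\sinh^3x\ge x^3\cosh x$. That inequality holds because $\sinh x\,\cosh^{-1/3}x$ has derivative $\frac23\cosh^{2/3}x+\frac13\cosh^{-4/3}x$, which is at least $1$ by the AM--GM inequality.

Since $x/m\ge1$, Bernoulli's inequality now shows that \eqref{eq:omega} is at least $\frac xm\ln(1+y)\ge\ln(1+q)$. Hence
\[
e^{-\omega(m)}\le\frac y{4(1+q)^2}.
\]
Multiplying by $\Phi(m)\le m^2$ gives the lemma. \qed

\end{document}
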